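# Wasserstein Propagation Without the Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-valued labels can be extended over a graph by minimizing a sum of squared Wasserstein distances. Solomon, Rustamov, Guibas and Butscher showed that, on the real line, this amounts to extending each quantile harmonically. This paper gives a simpler, self-contained proof. One chain of three inequalities shows that the harmonic extensions define a minimizer, that they are inverse CDFs, and that the minimizer is unique. The proof uses neither the maximum principle nor a characterization of inverse CDFs, and it assumes no theorem of optimal transportation. It also extends to every exponent $1<p<\infty$.

## 1. Introduction

In graph-based semi-supervised learning, labels given at a few vertices are used to predict labels at the others. For real labels, Zhu et al. (2003) take the harmonic extension. For labels that are probability distributions on $\mathbb R$, Solomon et al. (2014) minimize an energy built from the two-Wasserstein distance. Their main theorem, Proposition 2 of their paper, reduces the second problem to the first: the harmonic extensions of the prescribed inverse cumulative distribution functions (CDFs) are the inverse CDFs of a minimizer.

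Their proof begins by quoting the formula for the Wasserstein distance in terms of inverse CDFs (Villani, 2003, Theorem 2.18). It then drops the monotonicity constraint and minimizes at each quantile level. Finally, it recovers monotonicity from the maximum principle and recognizes the resulting functions as inverse CDFs. Gao et al. (2018) follow the same plan for a regularized problem, for which they prove a maximum principle and check right-continuity. Lavenant (2019) uses the same distance formula when the graph is replaced by a Euclidean domain.

The aim of this paper is to remove the last stage and to prove what remains from the definitions. Any measurable function on $(0,1)$, monotone or not, is a random variable and has a law. We take the laws of the harmonic extensions as our candidate. Comparing the candidate with an arbitrary competitor proves that it is optimal. Comparing it *with itself* identifies its inverse CDFs.

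The tools are classical. The one inequality we need is the contractivity of monotone rearrangement (see Dall'Aglio, 1956). We prove it by the argument of Crandall & Tartar (1980) for order-preserving maps, with an integration over thresholds as in Brezis & Strauss (1973). Viewing a non-monotone quantile curve as a random variable appears in Chernozhukov et al. (2010). Showing that a unique minimizer equals its own rearrangement is a standard variational device (Kawohl, 1985). Our contribution is to combine these ideas so that one comparison proves the whole theorem.

**Overview** We set out the elementary facts about harmonic extensions and inverse CDFs (§2). We then prove the theorem (§3.1) and compare the argument with the earlier one (§3.2). Other energies are treated last (§4). The complete proof consists of §2 and §3.1.

## 2. Preliminaries

### 2.1. Scalar Labels on Graphs

Let $G=(V,E)$ be a finite graph with edge weights $\omega_{vw}>0$ and labeled vertices $V_0\subseteq V$. Unit weights give the setting of Solomon et al. (2014). We assume that every component meets $V_0$, as is necessary for the Dirichlet problem to determine its solution. For $f:V\to\mathbb R$, put

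$$D(f):=\sum_{(v,w)\in E}\omega_{vw}\big(f(v)-f(w)\big)^2,\qquad \Delta f(v):=\sum_{w\sim v}\omega_{vw}\big(f(w)-f(v)\big).$$

Suppose $\Delta g=0$ on $V\setminus V_0$ and $h=0$ on $V_0$. Expanding the squares gives

$$D(g+h)=D(g)-2\sum_{v\in V}h(v)\Delta g(v)+D(h)=D(g)+D(h).\tag{1}$$

Here $D(h)>0$ unless $h=0$, since a function of zero energy is constant on components. If $g$ also vanishes on $V_0$, the choice $h=-g$ shows that $g=0$. The Dirichlet problem is therefore a nonsingular square linear system. Together with (1), this gives the *Dirichlet principle*: data on $V_0$ have exactly one harmonic extension, it depends linearly on the data, and it is the only extension minimizing $D$.

### 2.2. Inverse CDFs

For a real random variable $X$, write its inverse CDF as

$$X^*(s):=\inf\{x:\mathbb P(X\le x)>s\},\qquad 0<s<1.$$

This function is finite and non-decreasing. It depends only on the law $\mu$ of $X$, so we also denote it by $\mu^*$. We regard $(0,1)$ with Lebesgue measure as a probability space and use two facts.

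- **(a)** If $X\le Z$, then $X^*\le Z^*$. For a constant $t$, $(X-t)^*=X^*-t$.
- **(b)** $X^*$ has the same law as $X$ and is right-continuous.

Fact (a) is immediate from the definition. For (b), note that $X^*(s)<x$ exactly when $\mathbb P(X\le y)>s$ for some $y<x$. Hence

$$\{s:X^*(s)<x\}=\big(0,\ \mathbb P(X<x)\big).$$

The lengths of these intervals give the law of $X^*$. Their openness, together with monotonicity, gives right-continuity.

## 3. Wasserstein Propagation

Let $\mathrm{Prob}_2(\mathbb R)$ be the set of probability measures on $\mathbb R$ with finite second moment. Atoms and unbounded supports are allowed. The squared distance $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\mathbb E(X-Y)^2$ over all *couplings*, that is, pairs of random variables on a common space with laws $\mu$ and $\nu$. The energy of a map $\sigma:V\to\mathrm{Prob}_2(\mathbb R)$ is the finite number

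$$\mathcal E_D[\sigma]:=\sum_{(v,w)\in E}\omega_{vw}\,\mathcal W_2^2(\sigma_v,\sigma_w).$$

> **PROPAGATION PROBLEM**
>
> Given $\mu_v\in\mathrm{Prob}_2(\mathbb R)$ for $v\in V_0$, call $\sigma$ *admissible* if $\sigma_v=\mu_v$ on $V_0$. Find an admissible map of least energy.

### 3.1. Characterization of the Minimizer

We first show that passing to inverse CDFs cannot increase the cost of a coupling.

**Proposition 1** (classical). *If $X$ and $Y$ are square-integrable random variables on a common space, then*

$$\int_0^1(X^*-Y^*)^2\,ds\le\mathbb E(X-Y)^2.$$

*Proof.* Write $d_+:=\max(d,0)$. Fix $t>0$ and let $Z:=\max(X-t,\,Y)$. By (a), $Z^*\ge\max(X^*-t,\,Y^*)$. Subtracting $Y^*$, integrating, and using (b), we get

$$\int_0^1(X^*-Y^*-t)_+\,ds\ \le\ \mathbb EZ-\mathbb EY\ =\ \mathbb E(X-Y-t)_+.\tag{2}$$

Integrate over $t>0$. Since $2\int_0^\infty(d-t)_+\,dt=(d_+)^2$, Tonelli's theorem gives $\int_0^1(X^*-Y^*)_+^2\,ds\le\mathbb E(X-Y)_+^2$. Add the same inequality with $X$ and $Y$ exchanged. □

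The main theorem follows, with uniqueness included.

**Proposition 2** (Solomon et al., 2014). *For each $s\in(0,1)$, let $g_s:V\to\mathbb R$ solve*

$$\Delta g_s=0\ \text{ on }V\setminus V_0,\qquad g_s(v)=\mu_v^*(s)\ \text{ for }v\in V_0.\tag{3}$$

*Then, at every vertex $v$, the function $s\mapsto g_s(v)$ is the inverse CDF of some $\rho_v\in\mathrm{Prob}_2(\mathbb R)$. The map $\rho$ is the unique admissible minimizer of $\mathcal E_D$.*

*Proof.* Each function $s\mapsto g_s(v)$ is a fixed linear combination of the functions $\mu_b^*$, $b\in V_0$. By (b), it is square-integrable and right-continuous. **Define $\rho_v$ to be its law.** By (b) again, $\rho$ is admissible.

Let $\sigma$ be any admissible map, and put $q_s(v):=\sigma_v^*(s)$. Then

$$\mathcal E_D[\rho]\ \le\ \int_0^1D(g_s)\,ds\ \le\ \int_0^1D(q_s)\,ds\ \le\ \mathcal E_D[\sigma].\tag{4}$$

The first inequality holds because $s\mapsto(g_s(v),g_s(w))$ is a coupling of $\rho_v$ and $\rho_w$. The second is the Dirichlet principle, since $q_s=g_s$ on $V_0$. The third is Proposition 1, after taking the infimum over couplings separately on each edge. Thus $\rho$ is a minimizer.

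Now let $\sigma$ be any minimizer. The two ends of (4) agree, so $D(q_s)=D(g_s)$ for almost every $s$. The scalar minimizer is unique, so $q_s=g_s$ for almost every $s$, and hence for every $s$ by right-continuity. **Taking $\sigma=\rho$** gives $g_s(v)=\rho_v^*(s)$. For any other minimizer, taking laws in $q_s(v)=g_s(v)$ gives $\sigma=\rho$. □

**Endpoints** The original statement writes $s\in[0,1]$. At $s=0$ and $s=1$ the inverse CDFs can be infinite, and then (3) has no meaning. If the labels have finite one-sided limits at an endpoint, as histograms do, use these limits as the data in (3). By linearity, the identity $g_s(v)=\rho_v^*(s)$ passes to the limit.

### 3.2. Comparison with the Earlier Proof

Written out in full, the two arguments use the following ingredients.

| Ingredient | Solomon et al. (2014) | This paper |
|---|---|---|
| Scalar Dirichlet principle | used | proved in §2.1 |
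| Elementary properties of inverse CDFs | used | proved in §2.2 |
| Optimality of the monotone coupling | cited | proved from (2) |
| Maximum principle on graphs | cited | not needed |
| Every non-decreasing right-continuous function is an inverse CDF | used implicitly | not needed |

Inserting a shorter proof of the distance formula into the earlier argument, even the one given here, would leave the last two rows in place. Our proof replaces both by the substitution $\sigma=\rho$. It never uses the signs of the coefficients of harmonic extension, and the monotonicity of $s\mapsto g_s(v)$ comes out as a consequence.

The third row cannot be avoided, because the theorem for a three-vertex path already implies Proposition 1. To see this, use unit weights and label the ends with the laws of $X$ and $Y$. The theorem says that the law of $N:=(X^*+Y^*)/2$ is optimal at the middle vertex. For $\lambda>0$, placing the law of $\lambda N$ there gives energy

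$$\mathbb EX^2+\mathbb EY^2+2\lambda^2\,\mathbb EN^2-2\lambda C,$$

where $C$ does not depend on $\lambda$. Minimality at $\lambda=1$ forces $C=2\,\mathbb EN^2$, so the least energy is $\frac12\int_0^1(X^*-Y^*)^2\,ds$. The law of $(X+Y)/2$ is a competitor with energy at most $\frac12\mathbb E(X-Y)^2$, and Proposition 1 follows.

## 4. Generalization

The regularized problem of Gao et al. (2018) replaces each constraint $\sigma_v=\mu_v$ by a penalty proportional to $\mathcal W_2^2(\sigma_v,\mu_v)$. This is a case of Proposition 2: move each label to a new vertex joined only to $v$, with the penalty coefficient as the edge weight.

The proof also applies when the scalar problem is nonlinear. For $1<p<\infty$, define $D_p$ and $\mathcal W_p^p$ by replacing squared differences with $p$-th powers of absolute differences, and work with measures of finite $p$-th moment.

**Proposition 3.** *For $s\in(0,1)$, let $g_s$ minimize $D_p$ subject to $g_s(v)=\mu_v^*(s)$ on $V_0$. Then the functions $s\mapsto g_s(v)$ are the inverse CDFs of the unique admissible minimizer of $\sum_{(v,w)\in E}\omega_{vw}\mathcal W_p^p(\sigma_v,\sigma_w)$.*

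*Proof.* Integrating (2) against $p(p-1)t^{p-2}\,dt$ gives Proposition 1 with exponent $p$.

A function on $V$ is determined by its values on $V_0$ and its differences along edges. Hence $\|f|_{V_0}\|+D_p(f)^{1/p}$ is a norm, and $D_p$ is coercive and strictly convex on the extensions of any $u:V_0\to\mathbb R$. It therefore has a unique minimizer $T(u)$ among them. Comparison with the extension by zero gives $\|T(u)\|\le K\|u\|$ for a constant $K$.

The map $T$ is continuous. Indeed, if $u_n\to u$, then $T(u_n)$ is bounded, and $D_p(T(u_n))\le D_p(T(u_n)+h)$ for every $h$ vanishing on $V_0$. Passing to the limit shows that every limit point of $T(u_n)$ is $T(u)$.

It follows that $s\mapsto g_s(v)$ is right-continuous and lies in $L^p(0,1)$. From the definition of $\rho_v$ onward, the proof of Proposition 2 applies with $D_p$ and $\mathcal W_p^p$ in place of $D$ and $\mathcal W_2^2$. □

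## 5. Conclusion

Wasserstein propagation on the line rests on two facts: harmonic extension uniquely minimizes the scalar energy, and rearrangement does not increase the cost of an edge. Once the candidate is defined through its laws, the chain (4) turns these facts into optimality, uniqueness, and the identification of the inverse CDFs. No separate argument is needed to show that the propagated quantiles stay in order.

## References

Brezis, H. and Strauss, W. A. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 25:565–590, 1973.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. Quantile and probability curves without crossing. *Econometrica*, 78(3):1093–1125, 2010.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78(3):385–390, 1980.

Dall'Aglio, G. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Ann. Scuola Norm. Sup. Pisa (3)*, 10:35–74, 1956.

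Gao, T., Asoodeh, S., Huang, Y., and Evans, J. Wasserstein soft label propagation on hypergraphs: Algorithm and generalization error bounds. arXiv:1809.01833, 2018.

Kawohl, B. *Rearrangements and Convexity of Level Sets in PDE*. Lecture Notes in Mathematics 1150. Springer, 1985.

Lavenant, H. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 277(3):688–785, 2019.

Solomon, J., Rustamov, R. M., Guibas, L., and Butscher, A. Wasserstein propagation for semi-supervised learning. In *ICML*, JMLR W&CP 32, 2014.

Villani, C. *Topics in Optimal Transportation*. Graduate Studies in Mathematics 58. AMS, 2003.

Zhu, X., Ghahramani, Z., and Lafferty, J. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, pp. 912–919, 2003.
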